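# Instance-optimal semi-private learning via connected components

Claude

*Autonomous unpublished manuscript*

## Abstract

Public unlabelled data can lower the cost of learning under Differential Privacy (DP). Existing theory either treats the worst distribution or gives sufficient conditions for particular classes. We characterise what semi-private learning can achieve on each individual distribution. The characterisation covers all *impartial* learners, which give equal probability to hypotheses that their data cannot tell apart. For disjunctions and juntas, on any family of distributions closed under renaming the variables, every proper learner can be made impartial. The answer is an explicit quantity that we call capacity. It yields one learner that matches every impartial learner on every distribution. Against a competitor with $m$ public and $n$ private examples, it uses the same $m$ public examples and $\tilde O(n(n+m))$ private ones. The quadratic overhead is necessary.

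We then identify the structure that decides whether public data is needed. Join two classifiers when they rarely disagree. When classifiers may be repeated arbitrarily often, private data can select a connected component of this graph but cannot steer within it. This holds even for learners that are neither impartial nor proper. Public examples act by cutting edges, and for impartial learners we give a formula for the error attainable with any number of them.

## 1 Introduction

Differential Privacy (DP) [10] limits what a trained model reveals about any one training example, at a cost in data. The generic private learner for a finite class $\mathcal H$ pays for $\log|\mathcal H|$ [15]. Thresholds on the line cannot be learned privately at all [2].

Semi-Private Learning (SPL) adds a public unlabelled sample [4]. Alon et al. [1] showed that about $\mathrm{VC}(\mathcal H)/\alpha$ public examples suffice for excess error $\alpha$ on every distribution. Hu et al. [14] asked when a favourable distribution allows more. Using the compatibility functions of Balcan and Blum [3], they gave two examples. For disjunctions, public data reveals the components of a graph on the variables. For halfspaces, it reveals a subspace that preserves the margin.

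These conditions are sufficient. They do not say what the best private learner can do on a given distribution, or whether the unlabelled data had to be public. We study both questions for arbitrary finite classes, with bounds that do not depend on the size of the class.

A sample divides $\mathcal H$ into cells of hypotheses that look the same on it. A non-private learner may use any cell that the sample happens to create. A private learner can favour a hypothesis only to the extent that its cell is small on a *typical* sample. We therefore give each hypothesis the reciprocal of its median cell size as a weight. The total weight of the accurate hypotheses decides learnability.

**Contributions**

- We prove lower and upper bounds in terms of this capacity, for every distribution and every public sample (Theorems 1 and 2). Together they give a learner that is instance-optimal among impartial learners, with no loss in public data.
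- We show that its quadratic overhead in private data cannot be avoided (Theorem 3).
- We characterise the error attainable independently of the number of hypotheses, through connectivity (Theorem 4). Without public data, we extend the lower bound to all private learners (Theorem 5).
- We obtain the labelled sample complexity of [14] for disjunctions with no public data (Corollary 3).

## 2 Related work and Preliminaries

**Private PAC learning** A binary class is privately learnable exactly when its Littlestone dimension is finite [2, 8]. Dharangutte and Sanyal [9] and Yu et al. [20] recently characterised the sample complexity. These results concern the worst distribution and use no public data. Blanchard et al. [6] characterised the families of marginals on which private sample complexity is controlled by VC dimension. Their condition concerns all classes at once.

**Semi-Private Learning (SPL)** The generic learner builds a cover from public data and applies the exponential mechanism [1, 4, 13]. Classes of infinite Littlestone dimension need $\Omega(1/\alpha)$ public examples in the worst case [1]. Distribution-specific upper bounds appear in [14, 18]. Beimel et al. [5] showed that private unlabelled data can reduce the worst-case number of labels.

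**Private selection** The logarithmic cost of the exponential mechanism [16] is necessary in the worst case [19]. It can be avoided when each example supports few candidates [4], or when the scores have a gap [21]. Asi and Duchi [22] studied instance-optimal release of a function of the dataset.

### 2.1 Preliminaries

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $D_X$. We do not assume realisability. The class $\mathcal H$ is a finite list of classifiers, and repeated entries count separately. Write $\mathrm{err}(h)=\mathbb P[h(x)\ne y]$ and $G_t=\{h\in\mathcal H:\mathrm{err}(h)\le t\}$.

A learner receives a public sample $S\sim D_X^m$ and independent private examples, some of which may be unlabelled. It outputs an entry of $\mathcal H$ or a failure symbol $\perp$, whose error is 1. It is *$(\epsilon,\delta)$-semi-private* if, for every $S$, every output set $E$, and all private datasets $T,T'$ differing in one example,

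$$\mathbb P[\mathcal A(S,T)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S,T')\in E]+\delta .$$

**Definition 1 (Cells).** A *footprint* is a map $\varphi:\mathcal H\times\mathcal X\to\Sigma$ with $\Sigma$ finite. The *cell* of $h$ on a sample $U$ is

$$[h]_U=\{h'\in\mathcal H:\varphi(h',x)=\varphi(h,x)\text{ for all points }x\text{ of }U\}.$$

The default footprint is $h(x)$. With a binary compatibility function $\chi$, one takes $(h(x),\chi(h,x))$.

**Definition 2 (Impartial learner).** A learner is *impartial* if, on every input $(S,T)$, entries in the same cell on $S\cup T$ are output with equal probability.

The exponential mechanism is impartial for every score computed from footprints and labels. Filtering by compatibility preserves impartiality. The cover-based learner is impartial when it draws its representatives uniformly. An impartial learner may also be designed with full knowledge of $D$.

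Impartiality is automatic when the names of the variables carry no information. Let $\mathcal G$ be a set of functions on $\{0,1\}^k$. The associated *junta class* on $\{0,1\}^d$ has one entry $g(x_{j_1},\dots,x_{j_k})$ for each $g\in\mathcal G$ and each tuple of distinct indices. Its footprint is $(g,x_{j_1},\dots,x_{j_k})$. Single coordinates and $k$-literal disjunctions are examples. A *renaming* of $D$ is its image under a permutation of the coordinates.

**Proposition 1.** *For every learner for a junta class there is an impartial learner with the same privacy and sample sizes. Its error on $D$ is distributed as the original learner's error on a uniformly random renaming of $D$.*

**Definition 3 (Capacity).** Let $c_{S,n}(h)$ be the least integer $c$ with $\mathbb P_{U\sim D_X^n}\big[\,|[h]_{S\cup U}|\le c\,\big]\ge\frac12$. For $G\subseteq\mathcal H$, set

$$\mathrm{Cap}_{S,n}(G)=\sum_{h\in G}\frac1{c_{S,n}(h)} .$$

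With no data this equals $|G|/|\mathcal H|$, the quantity that governs the exponential mechanism. The notation $\tilde O$ hides logarithms of the parameters, including $m$ and $1/\delta$. It never hides a dependence on $|\mathcal H|$.

## 3 Theoretical Results

We first show that capacity characterises impartial learning. We then evaluate it geometrically and return to disjunctions.

### 3.1 Capacity and an instance-optimal learner

**Theorem 1.** *Let $\mathcal A$ be an impartial $(1,\delta)$-semi-private learner with $n$ private examples. For every $D$, every $S$ and every $G\subseteq\mathcal H$,*

$$\mathbb P_{T\sim D^n}[\mathcal A(S,T)\in G]\le 4\,\mathrm{Cap}_{S,16n}(G)+4n\delta .$$

**Proof sketch** Given the output, privacy lets us regenerate the training set as a subsequence of $16n$ fresh examples. So, with constant probability, the output's cell on the training set is at least as large as its median cell on fresh data. An impartial learner gives a member of a cell of size $c$ probability at most $1/c$. See Appendix B.2.

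**Theorem 2.** *Fix $n,K\ge1$ and $\alpha,\beta,\gamma,\epsilon,\delta\in(0,1]$, and let $\Lambda=\ln\frac{2K}{\beta\gamma}$. There is an $(\epsilon,\delta)$-semi-private learner with the following guarantee for every $D$, $S$ and $t\in[0,1]$. Suppose that $S$ and $n$ random points almost surely create at most $K$ cells, and that $\mathrm{Cap}_{S,n}(G_t)\ge\gamma$. Then the output has error at most $t+\alpha$ with probability at least $1-\beta$, given*

$$n_{\rm unl}=O\!\left(\frac n\epsilon\Big(\frac\Lambda\alpha+\log\frac1{\epsilon\delta}\Big)\right),\qquad n_{\rm lab}=O\!\left(\frac{\Lambda}{\alpha\epsilon}+\frac{\Lambda t}{\alpha^2}\right)\tag{1}$$

*private unlabelled and private labelled examples.*

**Proof sketch** Split the unlabelled data into batches of size $n$. Each batch gives each hypothesis the reciprocal of its cell size. A smoothed quantile of these weights serves as the base measure of an exponential mechanism. See Appendix B.3.

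**Corollary 1 (Instance optimality).** *Fix $m,n$, and let $K$ bound the number of cells on $m+16n$ points. Let $\mathcal A^*$ be the learner of Theorem 2 with batch size $16n$, $\gamma=\beta/8$, and the sample sizes (1) for $t=1$. For every $D$, every $t$, and every impartial $(1,\frac{\beta}{8n})$-semi-private learner $\mathcal A$ with $m$ public and $n$ private examples,*

$$\mathbb P[\mathrm{err}(\mathcal A^*)>t+\alpha]\le\mathbb P[\mathrm{err}(\mathcal A)>t]+\beta .$$

Both learners use $m$ public examples. One can always take $K=|\Sigma|^{m+16n}$. For constant $|\Sigma|,\alpha,\beta,\epsilon$, the learner $\mathcal A^*$ then uses $\tilde O(n(n+m))$ private examples, of which $O(n+m)$ are labelled. With the default footprint and VC dimension $v\ge1$, these numbers fall to $\tilde O(nv)$ and $\tilde O(v)$.

By Proposition 1, for junta classes $\mathcal A^*$ matches the guarantee of *every* proper learner on *every* family closed under renaming. The families of compatible distributions for disjunctions in [14] are of this kind.

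The overhead is optimal up to logarithms, already without public data.

**Theorem 3.** *For all large $n$ there are $d$ and a family $\mathcal D$ of distributions on $\{0,1\}^d\times\{0,1\}$ such that the following hold for the class of coordinates.*

- *Each $D\in\mathcal D$ has an impartial $(1,n^{-3})$-DP learner that reaches error at most $1/8$ with probability at least $0.9$ from $O(n\log n)$ examples.*
- *Suppose a $(1,\delta)$-DP learner with $N\le\frac1{100\delta}$ examples outputs a coordinate of error at most $1/4$ with probability at least $1/2$ on every $D\in\mathcal D$. Then $N=\Omega(n^2/\log n)$.*

The proof is in Appendix B.4.

### 3.2 Connected components

We now ask which guarantees can be independent of the number of hypotheses. Fix $D$ and a finite set $\mathcal F$ of classifiers with VC dimension at most $v\ge1$. The sample sizes below do not depend on $|\mathcal F|$, so $\mathcal F$ may be an arbitrarily fine discretisation of an infinite class.

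A *presentation* of $\mathcal F$ is a list made of one or more copies of each member, with the default footprint. In feature selection, presentations correspond to duplicating features. Duplication has no effect on non-private learning.

**Definition 4 (Components and sinks).** The graph $\Gamma_\eta$ joins $f,g\in\mathcal F$ when $\mathbb P[f(x)\ne g(x)]\le\eta$. Given a total order $\prec$ on $\mathcal F$ and a public sample $S$, call $f$ a *sink* if no neighbour $g\prec f$ agrees with $f$ on $S$. Let $e_\prec(S)$ be the least error of a sink, and set

$$\Phi(m,\eta)=\max_\prec\ \mathbb E_{S\sim D_X^m}\,e_\prec(S).$$

**Theorem 4.** *Let $m\ge0$ and $\eta,\alpha,\epsilon,\delta,\xi\in(0,1]$.*

- *For every presentation, the learner of Theorem 2 has expected error at most $\Phi(m,\eta)+\alpha$. It uses $m$ public, $\tilde O\big(\frac{v^2}{\eta\alpha\epsilon}\big)$ private unlabelled and $\tilde O\big(\frac v{\alpha^2}+\frac v{\alpha\epsilon}\big)$ private labelled examples.*
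- *For some presentation, every impartial $(1,\delta)$-semi-private learner with $m$ public and $n\le\frac1{64\eta}$ private examples has expected error at least $\Phi(m,\eta)-4n\delta-\xi$.*

**Proof sketch** Capacity bounds the probability that a random shuffle of the list creates an accurate sink. Conversely, suppose earlier classifiers have many more copies. Each non-sink is then hidden among the copies of an earlier neighbour, so the non-sinks have negligible capacity. See Appendix C.1.

Thus the private sample fixes the resolution $\eta$, and the public sample removes edges. The formula has the following consequences.

**Corollary 2.**

1. *Without public data, $\Phi(0,\eta)=\min_C\max_{f\in C}\mathrm{err}(f)$, where $C$ ranges over the components of $\Gamma_\eta$.*
2. *If a best classifier lies in a component of VC dimension at most $k$, with $1\le k\le m$, then $\Phi(m,\eta)\le\min_f\mathrm{err}(f)+O\big(\frac km\log\frac{em}k\big)$.*
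3. *For a sufficiently fine product of $k$ threshold classes, there is a realisable $D$ with $\Phi(m,\eta)\ge\frac18\min(1,k/m)$.*

By the first part, private data alone guarantees error $t$ at resolution $\eta$ exactly when some whole component has error at most $t$. By the other two, public data has to pay only for the dimension of one component, and sometimes must pay for all of it.

A learner might try to escape the first conclusion by averaging many features, or by using some other output format. The next theorem limits every such attempt. Choose a representative $g_i$ from each component $C_1,\dots,C_q$ of $\Gamma_\eta$, and write

$$\mathrm{Bayes}(g)=\min_{\psi:\{0,1\}^q\to\{0,1\}}\mathbb P\big[\psi(g_1(x),\dots,g_q(x))\ne y\big].$$

**Theorem 5.** *For every choice of representatives and every $\xi>0$, there are $d$ and a randomised feature map $x\mapsto x'\in\{0,1\}^d$ with the following properties.*

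- *Every $f\in\mathcal F$ occurs exactly as a coordinate. Every coordinate equals some $f\in\mathcal F$ except with probability at most $\xi$.*
- *Consider any $(1,\delta)$-DP learner that takes $n$ examples and outputs an arbitrary function $\{0,1\}^d\to\{0,1\}$. On some renaming of the law of $(x',y)$, its expected error is at least*

$$\mathrm{Bayes}(g)-6\sqrt{32n^2\eta+2n\delta}-\xi .$$

For example, suppose that $\Gamma_\eta$ is connected and contains one classifier independent of the label. With $n\ll\eta^{-1/2}$ and $n\delta\ll1$, no private learner noticeably beats a constant prediction, even if another coordinate is perfect. Conversely, error close to $\max_g\mathrm{Bayes}(g)$ is attainable with a sample size independent of $d$.

**Proof sketch** After subsampling, the output distribution barely depends on the sample. It is unchanged when we permute coordinates that the sample does not separate. An orthogonal decomposition turns these local symmetries into symmetry within whole components, with no loss in the number of edges. See Appendix C.2.

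### 3.3 Disjunctions without public data

In [14], a disjunction is compatible with $x\in\{0,1\}^d$ if it contains all the active variables of $x$ or none of them. Two variables are adjacent if they are active together with positive probability. Suppose that this graph has at most $Z$ components, and that every edge has probability at least $p$. Theorem 1 of [14] uses public data to bring the labelled sample complexity down to about $Z/(\alpha\epsilon)$.

**Corollary 3.** *Suppose a compatible disjunction has zero error, and put $\Lambda=Z+\log(1/\beta)$. Error $\alpha$ is attainable with probability $1-\beta$ under $(\epsilon,\delta)$-DP for all examples. It suffices to use $O\big(\frac\Lambda{\alpha\epsilon}\big)$ labelled and $O\big(\frac{\log d}{p\epsilon}(\frac\Lambda\alpha+\log\frac1{\epsilon\delta})\big)$ unlabelled examples.*

### 3.4 Comparison with existing works

**Comparison with semi-private algorithms [1, 13, 14, 18]** The generic bounds depend on the VC dimension of the whole class. The distribution-specific bounds assume a particular structure and have no converse. Corollary 1 assumes no structure and competes on each distribution. Theorem 4 covers every public sample size, including sizes too small to build a cover.

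**Comparison with worst-case characterisations [9, 20]** These results cover all learners and are tight up to constants, but assign one number to a class. The stable radius of [9] optimises over randomised algorithms. Capacity covers a narrower set of learners, but it is a closed formula for each distribution and each public sample. Our proofs have close relatives in [9], which also handles the training examples one at a time in its lower bound and uses a truncated exponential mechanism with data-dependent weights.

**Origin of the techniques** The rejection sampling in Theorem 1 follows the coupling of Haghtalab et al. [12] from smoothed online learning. Lemma 1 below is a fractional version of the choosing mechanism [4] and of aggregating stable lists [11], with discounting as in smooth sensitivity [17]. The random shuffle in Theorem 4 is the Caro–Wei argument for independent sets. That subsampling makes a private learner's output distribution stable is known [7, 11], and we reprove the form we need.

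## 4 Future work and Conclusion

Impartiality is a real restriction when hypotheses have usable structure beyond their footprints. Gradient methods, and algorithms that use the order of thresholds, are not impartial. Theorem 5 covers all learners, but only without public data and for a worst-case feature map. Extending it to $m>0$ remains open. Our learner also enumerates $\mathcal H$, so efficient versions for specific classes would be useful.

Within this scope, capacity determines what can be learned privately from each distribution. Private data can identify separated groups of hypotheses, and public data is needed to choose within a connected group.

## A Notations

We write $\mathrm{TV}$ for total variation distance and $a_+=\max(a,0)$. For weights $W$, we write $W(E)=\sum_{h\in E}W(h)$.

We use three standard facts about a class of VC dimension at most $v\ge1$ [23].

- **(V1)** It has at most $(N+1)^v$ patterns on $N$ points.
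- **(V2)** With probability at least $0.9$, a sample of size $O(\frac v\eta\log\frac2\eta)$ separates all pairs whose disagreement exceeds $\eta$.
- **(V3)** For $m\ge v$, the largest disagreement between two members that agree on $m$ random points has expectation $O(\frac vm\log\frac{em}v)$.

We also use the Efron–Stein inequality [24], applied coordinatewise. Let $F$ be a bounded vector-valued function of independent variables, and let $F_i$ not depend on the $i$-th variable. Then $\mathbb E\|F-\mathbb EF\|^2\le\sum_i\mathbb E\|F-F_i\|^2$.

## B Proofs for capacity

### B.1 Proof of Proposition 1

Apply one uniformly random permutation to the coordinates of all examples, run the learner, and undo the permutation on its output. Privacy is preserved, and the error has the stated law.

Suppose two entries lie in the same cell. They use the same $g$, and their corresponding variables have identical columns in the data. Since the indices in each tuple are distinct, some permutation of identical columns maps the first tuple to the second. This permutation fixes all examples. Composing the random permutation with it does not change its law, so the two entries have equal probability. ∎

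### B.2 Proof of Theorem 1

Fix $S$, write $T=(z_1,\dots,z_n)$, and let $q_i(h)$ be the probability of output $h$ given $z_1,\dots,z_i$. Given the output $h$ and $z_{<i}$, the example $z_i$ has density $\rho_i=q_i(h)/q_{i-1}(h)$ with respect to $D$. Set $\rho_i=1$ if the denominator is zero.

Replacing $z_i$ by a fresh example gives $q_i(E)\le e\,q_{i-1}(E)+\delta$ for every output set $E$. Hence $\sum_h(q_i(h)-e\,q_{i-1}(h))_+\le\delta$. Therefore

$$\Delta_i(h,z_{<i})=\int(\rho_i-e)_+\,dD\qquad\text{satisfies}\qquad\mathbb E\Delta_i\le\delta .$$

The function $\tilde\rho_i=\min(\rho_i,e)+\Delta_i$ is a probability density bounded by $e+1<4$. Its total variation distance from $\rho_i$ is at most $\Delta_i$.

Draw $h\sim q_0$, and then draw a sample $\tilde T$ sequentially from the densities $\tilde\rho_i$. Coupling the two processes until they first differ shows that $(h,\tilde T)$ is within total variation $n\delta$ of $(\mathcal A(S,T),T)$.

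We realise $\tilde T$ by rejection sampling. Scan an i.i.d. stream from $D$ that is independent of $h$. While seeking the $i$-th example, accept $z$ with probability $\tilde\rho_i(z)/4$. Every trial succeeds with conditional probability $1/4$, so the expected number of trials is $4n$. Let $U$ be the first $16n$ examples of the stream, and write $c=c_{S,16n}$. Given any $h\in\mathcal H$:

- $\tilde T$ is a subsequence of $U$ with probability at least $3/4$, by Markov's inequality.
- $|[h]_{S\cup U}|\ge c(h)$ with probability at least $1/2$, by Definition 3.

Both hold with probability at least $1/4$. In that case $|[h]_{S\cup\tilde T}|\ge c(h)$, because removing points enlarges cells. Writing $\hat h=\mathcal A(S,T)$, we obtain

$$\tfrac14\,\mathbb P[\hat h\in G]\le\mathbb P\big[\hat h\in G,\ |[\hat h]_{S\cup T}|\ge c(\hat h)\big]+n\delta .$$

For every $T$, impartiality gives $\mathbb P[\hat h=h\mid T]\le1/|[h]_{S\cup T}|$. So the probability on the right is at most $\sum_{h\in G}1/c(h)$. ∎

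### B.3 Proofs of Theorem 2 and Corollaries 1 and 3

All three follow from one lemma.

**Lemma 1.** *Suppose every batch $U\in\mathcal X^n$ determines weights $w_U:\mathcal H\to[0,\infty)$ of total at most $K$. There is an $(\epsilon,\delta)$-DP learner with the following guarantee. Suppose that nonnegative weights $\bar w$ satisfy $\bar w(G_t)\ge\gamma$, and that $\mathbb P_U[w_U(h)\ge\bar w(h)]\ge\frac12$ for each $h$. Then, with the sample sizes (1), the output has error at most $t+\alpha$ with probability at least $1-\beta$.*

*Proof.* Set

$$\theta=\frac\epsilon2,\qquad\lambda=\frac2\alpha\ln\frac{1024K}{\beta^3\gamma},\qquad\tau=\frac{\beta^2\gamma}{64}e^{-2\lambda}.$$

Let $R$ be the least positive integer with

$$\omega:=4RK\,e^{\theta(1-R)}\le\delta\tau/3 .\tag{2}$$

Then $R=O\big((\lambda+\log\frac1{\epsilon\delta})/\epsilon\big)$. Use $4R$ batches and any number $n_{\rm lab}\ge\lambda\max(2/\epsilon,6t/\alpha)$ of labelled examples. These requirements agree with (1). Put $s=\lambda/n_{\rm lab}$, so that $s\le\epsilon/2$ and $st\le\alpha/6$.

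**Step 1** Let $w_{(r)}(h)$ be the $r$-th largest of the $4R$ batch weights of $h$. Compute

$$W(h)=\max_{1\le r\le R}e^{\theta(r-R)}w_{(r)}(h).$$

**Step 2** Let $M(h)$ count the mistakes of $h$ on the labelled sample. Set $V(h)=W(h)e^{-sM(h)}$ and $V(\perp)=\tau$. Sample the output proportionally to $V$.

*Privacy.* Changing a labelled example changes each weight by a factor of at most $e^s$. Each probability then changes by a factor of at most $e^{2s}\le e^\epsilon$.

Changing an unlabelled example changes one batch. Mark the new quantities with primes. For $r\ge2$ we have $w_{(r)}\le w'_{(r-1)}$, so $W\le e^\theta W'+e^{\theta(1-R)}w_{(1)}$. The total of $w_{(1)}$ is at most $4RK$. Hence $V(E)\le e^\theta V'(E)+\omega$ for every output set $E$, and the same holds with $V$ and $V'$ exchanged. The normalising constants $Q,Q'$ are at least $\tau$, so

$$\frac{V(E)}Q\le e^\theta\,\frac{V'(E)}{Q'}\Big(e^\theta+\frac\omega\tau\Big)+\frac\omega\tau\le e^\epsilon\,\frac{V'(E)}{Q'}+\delta .$$

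*Accuracy.* The value $w_{(r)}(h)$ is at most $1/r$ times the sum of the batch weights of $h$. The function $e^{\theta(r-R)}/r$ is convex in $r$. It equals $1/R$ at $r=R$, and by (2) it is at most $1/R$ at $r=1$. Therefore $W(\mathcal H)\le4K$.

By Hoeffding's inequality, $\mathbb P[w_{(R)}(h)<\bar w(h)]\le e^{-R/2}$. By (2), this is at most $\beta/8$. Markov's inequality, applied to the $\bar w$-weight of the failing hypotheses in $G_t$, gives $W(G_t)\ge\gamma/2$ with probability at least $1-\beta/4$. Fix such batches.

Since $e^s\le1+s+s^2$ and $e^{-s}\le1-s+s^2/2$,

$$\mathbb Ee^{sM(h)}\le e^{\lambda t(1+s)}\quad(h\in G_t),\qquad\mathbb Ee^{-sM(h)}\le e^{-\lambda(t+\alpha)(1-s/2)}\quad(h\notin G_{t+\alpha}).$$

Cauchy–Schwarz gives $V(G_t)\ge W(G_t)^2/\sum_{h\in G_t}W(h)e^{sM(h)}$. Two uses of Markov's inequality now show that, with probability at least $1-\beta/2$,

$$V(G_t)\ge\frac{\beta\gamma}8e^{-\lambda t(1+s)},\qquad V(\mathcal H\setminus G_{t+\alpha})\le\frac{16K}\beta e^{-\lambda(t+\alpha)(1-s/2)} .$$

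We have $(t+\alpha)(1-s/2)-t(1+s)=\alpha-s\alpha/2-3st/2\ge\alpha/2$. By the choices of $\lambda$ and $\tau$, each of $V(\mathcal H\setminus G_{t+\alpha})$ and $V(\perp)$ is at most $\frac\beta8V(G_t)$. The failure probabilities sum to at most $\beta$. ∎

*Proof of Theorem 2.* Take $w_U(h)=1/|[h]_{S\cup U}|$, whose total is the number of cells. If that number exceeds $K$, take $w_U=0$ instead. Apply Lemma 1 with $\bar w=1/c_{S,n}$. ∎

*Proof of Corollary 1.* We may assume $0\le t<1$. Condition on $S$. If $\mathrm{Cap}_{S,16n}(G_t)\ge\beta/8$, then $\mathcal A^*$ fails with probability at most $\beta$ by Theorem 2. Otherwise $\mathcal A$ fails with probability at least $1-\beta$ by Theorem 1. The claimed inequality holds in both cases, and we average over $S$. ∎

*Proof of Corollary 3.* A batch of $\lceil2\ln(d)/p\rceil$ points shows every edge with probability at least $1/2$. Every disjunction compatible with such a batch is a union of components. There are at most $2^Z$ of these, and the target is among them. Let $w_U$ be the indicator of the disjunctions compatible with $U$ if there are at most $2^Z$, and zero otherwise. Apply Lemma 1 with $K=2^Z$, $\gamma=1$, $t=0$ and $\bar w$ the indicator of the target. ∎

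### B.4 Proof of Theorem 3

Let $J=2^n$, $M=64n^2$ and $B=100JM$. Under $D_0$, draw a uniform label $y$ and independent uniform $u_1,\dots,u_J\in[M]$. For $i\in[J]$ and $M/8\le a\le M$, there are $B^{a-M/8}$ coordinates of type $(i,a)$. Each equals $y\oplus\mathbb 1\{u_i\le a\}$.

Obtain $D_i$ from $D_0$ by resetting $u_i$ to $M/8+1$ with probability $1/n$. Let $\mathcal D$ consist of all renamings of $D_1,\dots,D_J$.

*A learner for $D_i$.* The unique coordinate $h^*$ of type $(i,M/8)$ has error at most $1/8$. Let $\Delta$ be its least Hamming distance on the sample to another coordinate. Output $h^*$ if $\Delta\ge1$ and $\Delta+\mathrm{Lap}(1)>1+3\ln n$. Otherwise output a uniform coordinate.

This learner is impartial, because it favours $h^*$ only when $h^*$ is alone in its cell. It is $(1,n^{-3})$-DP, because $\Delta$ has sensitivity one and the test passes at $\Delta=1$ with probability at most $n^{-3}$.

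With probability at least $1/n$, an example separates $h^*$ from all other types $(i,a)$ at once. By independence, it separates $h^*$ from any given type $(j,a)$ with $j\ne i$ with probability at least $1/16$. Chernoff bounds and a union bound over at most $JM$ types give $\Delta\ge10+3\ln n$ with probability $0.99$, from $O(n\log n)$ examples. This proves the first part, and renamings are treated in the same way.

*A learner for all of $\mathcal D$.* Suppose $N\le cn^2/\ln n$ for a small constant $c$. By Proposition 1 we may assume that the learner is impartial. Let $G$ be the set of coordinates with $a\le M/4$. Under each $D_i$, every coordinate of error at most $1/4$ lies in $G$. So the output lies in $G$ with probability at least $1/2$.

Under $D_0$, types $(i,a)$ and $(i,a+1)$ agree on $16N$ points with probability at least $1-16N/M\ge3/4$. Each type in $G$ therefore contributes at most $1/B$ to the capacity, for a total of at most $1/100$. By Theorem 1, the output lies in $G$ with probability at most $0.08$ under $D_0$.

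It remains to compare $D_0^N$ with the average of the $D_i^N$. We reveal all the variables $u_j$, which can only increase the distance. The likelihood ratio $L_i$ of $D_i^N$ to $D_0^N$ is at most $(65n)^{N_i}$, where $N_i$ counts the examples with $u_i=M/8+1$. Under $D_i$ we have $\mathbb EN_i\le2N/n$. Thus, with probability at least $0.9$,

$$L_i\le(65n)^{20N/n}\le2^{n/2}.$$

Under $D_0$, the variables $L_i'=L_i\mathbb 1\{L_i\le2^{n/2}\}$ are independent. Their means lie in $[0.9,1]$, and their second moments are at most $2^{n/2}$. Hence

$$\mathrm{TV}\Big(D_0^N,\frac1J\sum_iD_i^N\Big)\le\mathbb E_{D_0}\Big(1-\frac1J\sum_iL_i'\Big)_+\le0.1+2^{-n/4}.$$

This gives $1/2\le0.18+2^{-n/4}$, a contradiction for large $n$. ∎

## C Proofs for connected components

### C.1 Proofs of Theorem 4 and Corollary 2

*Upper bound.* Take the batch size $n$ from (V2), and take $K=(m+n+1)^v$ from (V1). For an entry $h$ of the presentation, let $N_S(h)$ be the set of entries that agree with $h$ on $S$ and have disagreement at most $\eta$ with it. By (V2), $c_{S,n}(h)\le|N_S(h)|$.

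Shuffle the presentation uniformly, independently of $S$, and order $\mathcal F$ by first occurrence. If $f$ is a sink, its first copy $h$ is the first entry of $N_S(h)$. For a given $h$, this last event has probability $1/|N_S(h)|$. A union bound gives

$$\mathbb P_\prec[e_\prec(S)\le t]\le\mathrm{Cap}_{S,n}(G_t).\tag{3}$$

Let $t(S)$ be the least $t$ with $\mathrm{Cap}_{S,n}(G_t)\ge\alpha/3$. It exists by (3) at $t=1$. Again by (3), $\mathbb P_\prec[e_\prec(S)<t(S)]\le\alpha/3$, so $t(S)\le\mathbb E_\prec e_\prec(S)+\alpha/3$. Averaging over $S$ gives $\mathbb E\,t(S)\le\Phi(m,\eta)+\alpha/3$.

Apply Theorem 2 with accuracy, failure probability and $\gamma$ all equal to $\alpha/3$, using the sample sizes for $t=1$. The expected error given $S$ is at most $t(S)+2\alpha/3$, as required.

*Lower bound.* Take an order attaining $\Phi(m,\eta)$. Give its $j$-th member $B^{|\mathcal F|-j}$ copies, where $B\ge4|\mathcal F|/\xi$ is an integer. Fix $S$.

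A non-sink $f$ has an earlier neighbour that agrees with it on $S$. The two also agree on $16n$ random points with probability at least $1-16n\eta\ge3/4$. The median cell of a copy of $f$ is therefore at least $B$ times the multiplicity of $f$. So the copies of non-sinks have total capacity at most $|\mathcal F|/B$.

By Theorem 1, the learner outputs a non-sink with probability at most $\xi+4n\delta$. Every other output has error at least $e_\prec(S)$. Average over $S$. ∎

*Proof of Corollary 2.* For the first part, the first member of each component is a sink in every order. If each component is ordered by breadth-first search from its worst member, these worst members are the only sinks.

For the second part, let $f^*$ be the best classifier. The first member of its component that agrees with $f^*$ on $S$ is a sink. Apply (V3) to that component.

For the third part, take $M\ge\max(2m,1/\eta)$. Let $x=(i,u)$ be uniform on $[k]\times[M]$, with label 0. Let $f_a(i,u)=\mathbb 1\{u\le a_i\}$ for $a\in\{0,\dots,M\}^k$, and order these by decreasing $\sum_ia_i$. At a sink, each $i$ has $a_i=M$ or $(i,a_i+1)\in S$. Put $b=\lfloor\frac M2\min(1,k/m)\rfloor$. With probability at least $1/2$, the sample misses $\{i\}\times[b]$, and then every sink has $a_i\ge b$. Hence $\Phi(m,\eta)\ge b/(2M)\ge\frac18\min(1,k/m)$. ∎

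### C.2 Proof of Theorem 5

Permutations of $[d]$ act on the finite set of functions $\{0,1\}^d\to\{0,1\}$. They therefore act orthogonally on real vectors indexed by that set. For $I\subseteq[d]$, let $P_I$ be the average over all permutations of $I$. It is the orthogonal projection onto the vectors fixed by these permutations.

**Lemma 2.** *For disjoint $A,B,C\subseteq[d]$ with $B$ nonempty,*

$$\|P_{B\cup C}P_{A\cup B}-P_{A\cup B\cup C}\|\le|A|\sqrt{2/|B|}.$$

*Proof.* Multiplying the operator by its adjoint shows that its squared norm equals

$$\|P_{B\cup C}P_{A\cup B}P_{B\cup C}-P_{A\cup B\cup C}\|.$$

Each of these two terms averages over a random permutation $\sigma$ of $A\cup B\cup C$. Both laws are invariant under left and right multiplication by $\mathrm{Sym}(B\cup C)$. Under both, $\sigma(A)\cap A=\emptyset$ with probability at least $1-|A|^2/|B|$.

The permutations with this property form one double coset. Indeed, if $\sigma$ and $\sigma'$ have it, choose $\pi\in\mathrm{Sym}(B\cup C)$ sending $\sigma'^{-1}(a)$ to $\sigma^{-1}(a)$ for every $a\in A$. Then $\sigma\pi\sigma'^{-1}$ fixes $A$ pointwise, so it lies in $\mathrm{Sym}(B\cup C)$.

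Both laws are uniform on this double coset. Their total variation distance is thus at most $|A|^2/|B|$, and the operators differ in norm by at most twice that. ∎

**Step 1: the feature map.** Choose a spanning tree of each $C_i$, rooted at $g_i$. Each $f\in\mathcal F$ receives a block of coordinates equal to $f(x)$.

Give each root $L$ further children $(i,l)$, for $l\in[L]$. The block of $(i,l)$ has $l$ coordinates, each equal to $g_i(x)\oplus\mathbb 1\{u_i=l\}$. Here $u_1,\dots,u_q$ are independent and uniform on $[L]$, drawn afresh for each example.

Number all tree edges $1,\dots,J$ so that each comes after the edges above it. Let $A_j$ and $B_j$ be the child block and the parent block of edge $j$.

Choose the block sizes of the non-root members of $\mathcal F$ from the leaves upwards, and let $b$ be their total. Next choose $L\ge\max(2b/\xi,1/\xi,1/\eta)$. Choose the root sizes last. Making each parent large enough ensures

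$$\kappa:=\sum_j|A_j|\sqrt{2/|B_j|}\le\xi/12 .$$

The first property of the theorem holds. Moreover, one example separates $A_j$ from $B_j$ with probability at most $\eta$.

**Step 2: stabilising the learner.** Symmetrise the learner as in Appendix B.1. It suffices to bound its error on the law of $(x',y)$. We may assume $n\eta\le1/4$, since otherwise the claim is vacuous. Put $k=\lfloor1/(2n\eta)\rfloor\ge2$.

Let $T$ consist of $n$ groups of $k$ examples. Pick one example uniformly from each group and run the learner. Let $\nu_T$ be the output law given $T$. Then $\nu=\mathbb E\nu_T$ is the learner's output law on $n$ i.i.d. examples.

Fix one position of $T$. Write $\nu_T=(1-1/k)\mu+\mu'/k$, where $\mu'$ is the output law given that this position is picked and $\mu$ is the law given that it is not. The law $\mu$ does not depend on the example at this position. By privacy, $\mu'=\mu_1+\mu_2$, where $0\le\mu_1\le e\mu$ and $\mu_2\ge0$ has total at most $\delta$. Pointwise,

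$$0\le\sqrt{\nu_T}-\sqrt{(1-1/k)\mu}\le\frac2k\sqrt\mu+\sqrt{\mu_2/k}.$$

The squared norm of this difference is at most $8/k^2+2\delta/k$. With $\zeta=\mathbb E\sqrt{\nu_T}$, Efron–Stein gives

$$\mathbb E\|\sqrt{\nu_T}-\zeta\|^2\le\frac{8n}k+2n\delta\le32n^2\eta+2n\delta=:r^2 .\tag{4}$$

**Step 3: symmetry within components.** Start from the partition of $[d]$ into blocks, and merge along the first $j$ edges. Let $E_j$ be the product of the $P_I$ over the resulting parts. These are decreasing orthogonal projections, so the $Q_j=E_{j-1}-E_j$ are mutually orthogonal projections.

The vector $\sqrt{\nu_T}$ is fixed by every permutation that fixes the examples of $T$. In particular $E_0\zeta=\zeta$, and so $\zeta-E_J\zeta=\sum_jQ_j\zeta$.

Just before merge $j$, the block $A_j$ is a part on its own, and $B_j$ lies in some part $B_j\cup C$. Thus

$$E_{j-1}=E_{j-1}P_{B_j\cup C},\qquad E_j=E_{j-1}P_{A_j\cup B_j\cup C}=E_jP_{A_j\cup B_j}.$$

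Lemma 2 now gives $\|Q_jP_{A_j\cup B_j}\|\le|A_j|\sqrt{2/|B_j|}$.

Let $F(T)$ be the set of edges whose two blocks are not separated by $T$. For $j\in F(T)$, the projection $P_{A_j\cup B_j}$ fixes the unit vector $\sqrt{\nu_T}$. Consequently,

$$\Big\|\sum_{j\in F(T)}Q_j\zeta\Big\|\le\|\zeta-\sqrt{\nu_T}\|+\kappa .$$

Each edge lies in $F(T)$ with probability at least $1-nk\eta\ge1/2$. By orthogonality, the mean square of the left side is at least $\frac12\|\zeta-E_J\zeta\|^2$. With (4), this gives

$$\|\zeta-E_J\zeta\|\le\sqrt2\,(r+\kappa),\qquad\mathbb E\|\sqrt{\nu_T}-E_J\zeta\|\le3(r+\kappa).$$

Let $\pi$ permute the coordinates within each tree. It fixes $E_J\zeta$. Since $\mathrm{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|$, we get $\mathrm{TV}(\nu,\pi\nu)\le6(r+\kappa)$. Hence $\nu$ is within total variation $6(r+\kappa)$ of its average $\bar\nu$ over all such $\pi$.

**Step 4: what a symmetric predictor sees.** Under $\bar\nu$, the probability of predicting 1 at $x'$ depends only on the number of ones in each tree. Let $N_i$ count the exact and perturbed copies of $g_i$. The number of ones in tree $i$ is

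$$N_i\,g_i(x)+(1-2g_i(x))\,u_i+o_i(x),$$

where $o_i(x)\ge0$ comes from the remaining blocks and $\sum_io_i(x)\le b$.

Given $(x,y)$, dropping the terms $o_i(x)$ changes the joint law of these counts by at most $b/L\le\xi/2$ in total variation. Once they are dropped, the prediction depends only on $g_1(x),\dots,g_q(x)$ and independent randomness. Its error is then at least $\mathrm{Bayes}(g)$. The expected error under $\nu$ is therefore at least

$$\mathrm{Bayes}(g)-\xi/2-6(r+\kappa)\ge\mathrm{Bayes}(g)-6r-\xi.\qquad∎$$

**The converse.** Suppose that, with probability at least $1/2$, a batch creates at most $K_0$ cells and no cell meets two components. For exact presentations, (V1) and (V2) provide such a batch size and $K_0$. They also do so for the feature map above when $L$ is large enough. In that case, with high probability each coordinate is perturbed on at most one example of the batch, so three independent samples from (V2) suffice.

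Give weight one to every function of $q$ coordinates that are each first in their cell, and discard batches with more than $K_0$ cells. The total weight is at most $K_0^q\,2^{2^q}$. The best function of the first coordinates of the components has weight one with probability at least $1/2$. Lemma 1 then gives error at most $\max_g\mathrm{Bayes}(g)+\alpha$, plus $q/L$ in the perturbed case. The sample size does not depend on $d$.
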